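# Sharp Limits to the Consistency of Variational Laplace in Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational Laplace approximates a posterior by a product of Gaussians whose parameters are updated block by block. Keck (2025) showed that its fixed points are consistent and efficient in natural exponential families on a compact parameter space. We determine how far compactness can be relaxed, for i.i.d. data from a steep family of fixed dimension with a Gaussian prior. An efficient fixed point always exists in large samples. It is eventually the only one if the Fisher information grows as $o(R^2/\ln R)$, where $R$ bounds the natural and the mean parameter. This rate is sharp up to an arbitrarily slowly diverging factor. For every $h\to\infty$ we construct a family with growth at most $h(R)R^2/\ln R$ in which, under the standard normal prior, every sample of size at least four has an unbounded set of fixed points. For canonical generalized linear models with a replicated design, we characterize the response families for which all fixed points are consistent under every full-rank design, Gaussian prior and block partition. The normal, binomial, Poisson and gamma families qualify, and the inverse Gaussian family does not. In a further example, infinitely many spurious fixed points are attracting. All these posteriors are strongly log-concave.

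*Keywords:* variational Laplace, exponential families, fixed points, consistency, variance function

## 1. Introduction

Variational inference replaces the computation of a posterior by an optimization over simpler distributions. Variational Laplace (Friston et al., 2007), a standard tool in cognitive neuroscience, adds two simplifications. It expands the log joint density to second order, and it updates each block of parameters while ignoring how the curvature of that block varies. As a result, the blocks no longer optimize a common objective, and guarantees for variational inference do not carry over.

Keck (2025) began the frequentist study of this scheme. For natural exponential families he proved that any sequence of interior fixed points is consistent and efficient when the parameter space is compact. The existence of fixed points was assumed.

Natural parameter spaces are not compact, and one might expect the restriction to be technical. With a Gaussian prior the posterior is strongly log-concave, and neither maximum likelihood nor the classical Laplace approximation needs compactness. We show that some restriction is necessary, and we locate it. In general families the critical growth of the Fisher information is $R^2/\ln R$. In canonical generalized linear models we obtain a necessary and sufficient condition.

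Section 2 recalls the scheme and Section 3 introduces the models. Section 4 discusses earlier work. We state the results in Section 5 and discuss their scope in Section 6. All proofs are in Appendix A.

## 2. Variational Laplace

Partition the parameter $\theta\in\Theta\subset\mathbb R^d$ into blocks $\theta_1,\dots,\theta_p$ of sizes $d_1,\dots,d_p$. Let $L(\theta)=\ln p(y,\theta)$, and let $H_k=-\nabla_k^2L$ be the $k$-th diagonal block of its negative Hessian. Variational Laplace cycles through $j=1,\dots,p$. It replaces the mean $\mu_j$ by a global maximizer of the variational energy

$$
I_j(t)=L(t,\mu_{/j})-\frac12\sum_{k\ne j}\operatorname{tr}\big(\Sigma_kH_k(t,\mu_{/j})\big),
$$

where $\mu_{/j}$ collects the other blocks, and then sets $\Sigma_j=H_j(\mu)^{-1}$.

For a sample of size $n$, let $\mathcal F_n$ be the set of fixed points. Thus $\mu\in\mathcal F_n$ if each $\mu_j$ globally maximizes $I_j$ when $\Sigma_k=H_k(\mu)^{-1}$. A fixed point is *attracting* if the iteration converges to it from all nearby values of $(\mu,\Sigma)$.

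We call the scheme *globally consistent* if, for every true parameter $\theta_0$ and every $\varepsilon>0$, the set $\mathcal F_n$ is nonempty and lies within distance $\varepsilon$ of $\theta_0$ with probability tending to one.

## 3. Model Examples

### 3.1 Natural Exponential Families

Let $\nu$ be a measure on $\mathbb R^d$ that is not concentrated on a hyperplane, and put $A(\theta)=\ln\int e^{\theta\cdot t}\nu(dt)$. Let $\Theta\neq\emptyset$ be the interior of $\{A<\infty\}$. We assume throughout that the family is *steep*, meaning that $|\nabla A|\to\infty$ at every finite boundary point of $\Theta$. This is automatic when $\{A<\infty\}$ is open.

The observations are i.i.d. with law $e^{\theta_0\cdot t-A(\theta_0)}\nu(dt)$, where $\theta_0\in\Theta$, and their average is $\bar T$. The prior is $\mathcal N(\bar\theta,P^{-1})$ restricted to $\Theta$. Writing $\mathcal I=\nabla^2A$ for the Fisher information and dropping a constant,

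$$
L(\theta)=n\big(\theta\cdot\bar T-A(\theta)\big)-\tfrac12(\theta-\bar\theta)^TP(\theta-\bar\theta),\qquad H_k=n\mathcal I_{kk}+P_{kk}.
$$

### 3.2 Canonical Generalized Linear Models

Let $b$ be the cumulant function of a steep one-parameter family, with open parameter interval $E$. Fix a design matrix $X$ of full column rank with rows $x_l$. Each observation is a vector of independent responses with natural parameters $x_l\cdot\theta$. This is the special case

$$
A(\theta)=\sum_l b(x_l\cdot\theta),\qquad \Theta=\{\theta:\ x_l\cdot\theta\in E\text{ for all }l\}\ne\emptyset .
$$

Our counterexamples of this type use two scalar blocks and the design

$$
X_*=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}.
$$

## 4. Frequentist Properties of Variational Approximations

Wang and Blei (2019) prove consistency and asymptotic normality for exact optimizers of the variational objective. Xu and Campbell (2021) and Katsevich and Rigollet (2023) study the computation and accuracy of Gaussian variational approximations. These works do not treat the block updates of Section 2.

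Closer to our setting, Daunizeau (2017) computes the flat-prior limit of variational Laplace in linear models. Kim et al. (2026) and Choi and Jeong (2026) justify the Laplace step inside variational algorithms for envelope models and for clustering point patterns. Unlu and Aitchison (2020) observe pathological optima of a related objective when the Hessian has the wrong sign, which cannot happen in our models.

The closest work is Keck (2025). His Theorem 1 gives consistency and efficiency when, among other conditions, a remainder involving third derivatives is negligible at the fixed points. His Appendix A.3.2 verifies this for exponential families by continuity on a compact set. His Proposition 6 rules out convergence to a wrong interior point. We know of no earlier result that removes compactness in this class or shows that it cannot be removed.

Two of our tools have earlier sources. The convexity in Lemma A.1 is a block version, with a prior added, of facts due to Hougaard (1983) in one dimension and to Kokonendji and Seshadri (1996) for the generalized variance. The sign-pattern argument in Appendix A.4 follows Stewart (1989).

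## 5. Results

All statements refer to the setting of Section 3.

### 5.1 Existence of an Efficient Fixed Point

Define

$$
J_j=L-\frac12\sum_{k\ne j}\ln\det H_k,\qquad J=L-\frac12\sum_{k=1}^p\ln\det H_k .
$$

Up to a constant, $J$ is the second-order approximation of the evidence lower bound, maximized over the covariances. It is the objective of delta-method variational inference (Braun and McAuliffe, 2010; Wang and Blei, 2013). Variational Laplace omits one of its terms in each block.

**Proposition 1.** *Let $n\ge d$. Then $J,J_1,\dots,J_p$ are strongly concave, and $\mu\in\mathcal F_n$ if and only if $\nabla_jJ_j(\mu)=0$ for every $j$.*

**Proposition 2.** *Let $K\subset\Theta$ be a compact neighbourhood of $\theta_0$. Almost surely, for all large $n$, the set $\mathcal F_n\cap K$ consists of one point $\mu^{(n)}$. This point differs from the maximum likelihood estimator by $O(1/n)$, so*

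$$
\sqrt n\,(\mu^{(n)}-\theta_0)\xrightarrow{d}\mathcal N\big(0,\mathcal I(\theta_0)^{-1}\big).
$$

*Likewise, $J$ eventually has exactly one stationary point in all of $\Theta$, and it has the same asymptotics.*

The remaining question is whether variational Laplace has further fixed points, which must then leave every compact set.

### 5.2 General Exponential Families

We measure the growth of the Fisher information by

$$
\Gamma(R)=\sup\big\{\|\mathcal I(\theta)\|:\ \theta\in\Theta,\ |\theta|+|\nabla A(\theta)|\le R\big\}.
$$

**Theorem 1.**

*(a) Suppose $\Gamma(R)=o(R^2/\ln R)$. Then for every Gaussian prior, partition and $\theta_0$, almost surely $\mathcal F_n=\{\mu^{(n)}\}$ for all large $n$.*

*(b) Let $h(R)\to\infty$. There is a family with $\Theta=\mathbb R^4$ and $\Gamma(R)\le h(R)R^2/\ln R$ for large $R$ with the following property. For the standard normal prior and two blocks of size two, $\mathcal F_n$ is unbounded for every $n\ge4$ and every sample.*

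The rate has a simple origin. Where the information is of size $Q$, the slope of $\ln\det H_k$ is at most of order $\sqrt{Q\ln(nQ)}$. At a fixed point at distance $R$, this slope must balance the pull of the prior, which is of order $R$. The construction in (b) attains this balance with a rare event that is negligible for the normalizing constant but controls the smallest eigenvalue of $H_k$.

### 5.3 Generalized Linear Models

Here the answer is exact.

**Theorem 2.** *For a steep one-parameter family $b$, the following are equivalent.*

1. *For every $\varepsilon>0$ there is $C_\varepsilon$ such that*
$$
\frac{b''(\eta)}{1+|b'(\eta)|}\le C_\varepsilon\big(1+|b'(\eta)|\big)+\varepsilon|\eta|\qquad\text{for all }\eta\in E. \tag{V}
$$
2. *For every full-rank design, Gaussian prior, partition and $\theta_0$, almost surely $\mathcal F_n=\{\mu^{(n)}\}$ for all large $n$.*
3. *Variational Laplace is globally consistent for every full-rank design, Gaussian prior and partition.*

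*If (V) fails, take the design $X_*$ and the prior $\mathcal N(0,\kappa^{-1}I)$ with $\kappa>0$ small enough. Then for every $\theta_0$ and every compact $K\subset\Theta$, almost surely $\mathcal F_n\not\subset K$ for all large $n$.*

Condition (V) holds whenever the variance is $O(1+m^2)$ as a function of the mean $m$. This covers the normal, binomial, Poisson, negative binomial and gamma families with known dispersion.

For the Tweedie families, with variance $m^r$ and $r\ge1$, it holds exactly when $r\le2$. Indeed, for $r>2$ the natural parameter stays bounded as $m\to\infty$. In particular (V) fails for the inverse Gaussian family, where $r=3$.

### 5.4 Behaviour of the Iteration

The failure also affects the algorithm itself.

**Proposition 3.** *Take a Tweedie family with $r>2$, so that $E=(-\infty,0)$, and the design $X_*$. Fix any Gaussian prior, any sample and any initial $\Sigma_2>0$. There is $\delta>0$ such that, from any initial $\mu_2\in(-\delta,0)$, the means converge geometrically to the boundary point $(0,0)$ and the variances converge to zero.*

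**Proposition 4.** *There is a family of distributions on the nonnegative integers, with $E=\mathbb R$ and $b''(\eta)=O(1+\eta^2)$, with the following property. For the design $X_*$ and the standard normal prior, every sample of size $n\ge2$ has an unbounded set of attracting fixed points.*

## 6. Discussion

### 6.1 Model Assumptions

Our results concern fixed dimension, natural parameters, Gaussian priors and exact block maximization. They do not address the covariance component models that Keck also discusses. Theorem 1 leaves open whether $\Gamma(R)=O(R^2/\ln R)$ suffices. Its example uses blocks of size two, and Theorem 2 shows that additional structure can permit faster growth.

### 6.2 Variational Laplace in Practice

The counterexamples are identifiable, correctly specified and strongly log-concave. Proposition 4 shows that, even under these conditions, convergence of the iteration does not certify its output. Our results do not say that typical starting values lead to a spurious fixed point, and an efficient one is always available in large samples.

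Keck (2025, Appendix B.1.1) notes that dropping a block's own log-determinant is a heuristic step. Proposition 2 shows that this step causes the failure. If the term is kept, the stationary point is unique and efficient without any growth condition.

## 7. Conclusion

The compactness assumption for variational Laplace in exponential families can be replaced by information growth $o(R^2/\ln R)$, and by no bound that exceeds $R^2/\ln R$ by a diverging factor. In canonical generalized linear models the exact requirement is (V).

## Appendix A. Derivation of Main Results

Constants $c,C>0$ may change from line to line. We write $B(u)=\ln(1+e^u)$ and $\pi(u)=B'(u)$.

### A.1 Fixed Points

**Lemma A.1.** *For any positive semidefinite $P_{kk}$, the function $\ln\det(n\mathcal I_{kk}+P_{kk})+2d_kA$ is convex on $\Theta$.*

*Proof.* The function equals $\ln\det G$, where

$$
G(\theta)=\iint e^{\theta\cdot(t+t')}\Big[\tfrac n2(t_k-t_k')(t_k-t_k')^T+P_{kk}\Big]\nu(dt)\nu(dt').
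$$

Differentiating in a direction $e$ multiplies the positive semidefinite integrand by the scalar $e\cdot(t+t')$. Hence $\begin{pmatrix}G&G'\\G'&G''\end{pmatrix}\succeq0$, and so $G''-G'G^{-1}G'\succeq0$. Therefore

$$
(\ln\det G)''=\operatorname{tr}\big[G^{-1}(G''-G'G^{-1}G')\big]\ge0.\qquad\square
$$

**Proof of Proposition 1.** We have

$$
J_j=n\theta\cdot\bar T-(n-d+d_j)A-\tfrac12(\theta-\bar\theta)^TP(\theta-\bar\theta)-\tfrac12\sum_{k\ne j}\big(\ln\det H_k+2d_kA\big). \tag{A.1}
$$

This is strongly concave by Lemma A.1. The same holds for $J$, with coefficient $n-d$.

Let $\Sigma_k=H_k(\mu)^{-1}$. Then $\nabla I_j(\mu_j)=\nabla_jJ_j(\mu)$, which gives necessity. The inequality $\operatorname{tr}(\Sigma_kH_k)\ge d_k+\ln\det(\Sigma_kH_k)$ is an equality at $\mu$, so

$$
I_j(t)-I_j(\mu_j)\le J_j(t,\mu_{/j})-J_j(\mu). \tag{A.2}
$$

If $\nabla_jJ_j(\mu)=0$, the right side is negative for $t\ne\mu_j$. Thus $\mu_j$ is the unique global maximizer of $I_j$. $\square$

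**Proof of Proposition 2.** The fixed point equations read $\nabla A(\mu)+W_n(\mu)/n=\bar T$, where the $j$-th block of $W_n$ is

$$
\big(P(\theta-\bar\theta)\big)_j+\tfrac12\sum_{k\ne j}\nabla_j\ln\det(\mathcal I_{kk}+P_{kk}/n).
$$

On the convex hull of $K$, the maps $W_n$ are bounded in $C^1$ and $\mathcal I\succeq cI$. For large $n$ the Jacobian of $\nabla A+W_n/n$ therefore has positive definite symmetric part, so there is at most one solution in $K$.

Almost surely $\bar T\to\nabla A(\theta_0)$. Hence $\mu\mapsto(\nabla A)^{-1}(\bar T-W_n(\mu)/n)$ eventually maps a small closed ball around $\theta_0$ into itself. Brouwer's theorem gives a solution, and it lies within $O(1/n)$ of the maximum likelihood estimator $(\nabla A)^{-1}(\bar T)$. The central limit theorem and the delta method give the limit law.

The same argument applies to $\nabla J=0$, and strong concavity gives uniqueness on $\Theta$. $\square$

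**Lemma A.2.** *Put $N_n(\theta)=n(1+|\nabla A(\theta)|)+|\theta|$. Suppose that for each $k$,*

$$
\sup_{\theta\in\Theta}\frac{|\nabla\ln\det H_k(\theta)|}{N_n(\theta)}\to0\qquad(n\to\infty).
$$

*Then almost surely $\mathcal F_n=\{\mu^{(n)}\}$ for all large $n$.*

*Proof.* Let $K\subset\Theta$ be a closed ball centred at $\theta_0$. For $\theta\notin K$ put $z=\theta-\theta_0$ and $u=\nabla A(\theta)-\nabla A(\theta_0)$. Since $A$ is convex, and strongly convex on $K$, we have $u\cdot z\ge c|z|$. In particular $|u|\ge c$.

Almost surely $-\nabla L=nu+Pz+o(n)$, with an error that does not depend on $\theta$. Since $u\cdot z\ge0$,

$$
(nu+Pz)^TP^{-1}(nu+Pz)\ge n^2u^TP^{-1}u+z^TPz .
$$

Thus eventually $|\nabla L|\ge cN_n$ on $\Theta\setminus K$. At a fixed point, however, $|\nabla L|\le\frac12\sum_k|\nabla\ln\det H_k|$. So eventually $\mathcal F_n\subset K$, and Proposition 2 applies. $\square$

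### A.2 Proof of Theorem 1(a)

Fix $\varepsilon\in(0,1/4)$, a point $\theta$ and a unit vector $e$. Put

$$
N=N_n(\theta)\ge n,\qquad Q=\frac{\varepsilon^2N^2}{\ln N},\qquad \tau=\frac{\ln N}{\varepsilon N}.
$$

For large $n$, uniformly in $\theta$, we have $\Gamma(2N)\le Q$ and $\tau(1+Q)<N$.

The quantity $|\theta+se|+|\nabla A(\theta+se)|$ is at most $N$ at $s=0$. While it stays below $2N$, it grows at speed at most $1+Q$. By steepness, the whole segment $0\le s\le\tau$ therefore lies in $\Theta$, and $\|\mathcal I\|\le Q$ on it.

Let $\phi(s)=\ln\det H_k(\theta+se)$. Lemma A.1 gives $\phi''\ge-2dQ$. Also $\ln\det P_{kk}\le\phi\le d_k\ln(nQ+\|P\|)$, so $\phi(\tau)-\phi(0)\le C\ln N$ with $C$ independent of $\varepsilon$. By Taylor's theorem,

$$
\phi'(0)\le\frac{C\ln N}{\tau}+dQ\tau=(C+d)\varepsilon N .
$$

Since $e$ and $\varepsilon$ are arbitrary, Lemma A.2 applies. $\square$

### A.3 Proof of Theorem 1(b)

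**A building block.** For an integer $\ell\ge1$ let

$$
\Lambda_\ell(u,v)=\ln\big[(1+e^u)^\ell(1+e^{2v})+e^{\ell u+v}\big].
$$

This is the cumulant function of a measure on $\{0,\dots,\ell\}\times\{0,1,2\}$ with unit mass at the origin. We need two bounds.

(i) *We have $\|\nabla^2\Lambda_\ell\|\le2\ell$ everywhere.* Since $e^v\le(1+e^{2v})/2$, the mass function of the first coordinate is at most $3/2$ times that of $\mathrm{Bin}(\ell,\pi(u))$. Its variance is thus at most $3\ell/8$. The second coordinate has variance at most $1$.

(ii) *If $u,v\ge Z$ or $u,v\le-Z$, where $Z>0$, the second and third derivatives are $O(\ell^4e^{-Z})$. In the latter case so are $\Lambda_\ell$ and its gradient.* Indeed, the atom $(\ell,2)$, respectively $(0,0)$, has probability at least $1-3\ell e^{-Z}$. In the latter case also $0\le\Lambda_\ell\le3\ell e^{-Z}$.

**The family.** Decreasing $h$ if necessary, assume that it is nondecreasing and that $1\le h(R)\le\ln R$ for large $R$. For $k\ge k_0$, with $k_0$ large, put

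$$
M_k=2^{8^k},\qquad \ell_k=\Big\lceil\frac{\ln M_k}{\sqrt{h(M_k)}}\Big\rceil,\qquad R_k=\frac{\ell_kM_k}4 .
$$

Then $\ell_k\to\infty$ and $\ell_k=o(\ln M_k)$. Write the blocks as $\theta_j=(\alpha_j,\beta_j)$ for $j=1,2$, and define

$$
u_{jk}=M_k(2\alpha_j-\alpha_{3-j}-R_k),\qquad v_{jk}=M_k(\alpha_j+\beta_j-R_k+\sqrt{M_k}),
$$

$$
A(\theta)=\sum_{k\ge k_0}\sum_{j=1}^2\Lambda_{\ell_k}(u_{jk},v_{jk}).
$$

If $|\theta|\le R_k/5$, then $u_{jk},v_{jk}\le-M_kR_k/2$. By (ii), the series and its first three derivatives converge locally uniformly on $\mathbb R^4$.

Each summand is the cumulant function of a finitely supported measure with unit mass at the origin. The partial convolutions of these measures increase to a measure with cumulant function $A$. The Hessian of $A$ is positive definite, because that of $\Lambda_\ell$ is and the four forms at one scale $k$ are linearly independent.

**Growth.** The scales with $R_k\ge5|\theta|$ contribute $O(1)$ to $\mathcal I(\theta)$. For large $|\theta|$, let $k$ be the largest remaining scale. Then $M_k\le|\theta|$, and (i) gives

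$$
\|\mathcal I(\theta)\|\le C\ell_kM_k^2\le C\sqrt{h(M_k)}\,\frac{R_k^2}{\ln R_k}\le C\sqrt{h(|\theta|)}\,\frac{|\theta|^2}{\ln|\theta|}.
$$

Hence $\Gamma(R)\le h(R)R^2/\ln R$ for large $R$.

**A box at scale $k$.** Fix $n\ge4$ and the sample, let $k\to\infty$, and drop the index $k$. We use the coordinates

$$
\pi_j=\pi(u_j),\qquad q_j=\pi_j^\ell e^{v_j}.
$$

With $\pi_*=1/(4n+2)$, consider the box

$$
|\pi_j-\pi_*|\le\pi_*/2,\qquad M^{-3/4}\le q_j\le M^{-1/4}\qquad(j=1,2).
$$

All estimates below are uniform on it. There $u_j=O(1)$ and $v_j=O(\ln M)$, so

$$
\alpha_j=R+o(1),\qquad\beta_j=-\sqrt M+o(1).
$$

At earlier scales both arguments of $\Lambda$ exceed $R/2$. At later scales $i$ we have $|\theta|\le R_i/5$. By (ii), all other scales together contribute $o(1)$ to the second and third derivatives of $A$. They contribute $O(R_{k-1})=O(M^{1/4})$ to its gradient.

At the present scale, $\Lambda=\ell B(u)+\ln(1+q+e^{2v})$. Since $\pi^{-\ell}=M^{o(1)}$, we have $e^{2v}=q^2M^{o(1)}$. Consequently

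$$
\Lambda=\ell B(u)+q+O(qM^{-1/5}), \tag{A.3}
$$

and the error bound also holds for derivatives in $(u,v)$ up to order three. Note that $\partial_vq=q$ and $\partial_uq=\ell(1-\pi)q$.

**The determinant.** In block $j$ we use the directions

$$
e_j=\partial_{\alpha_j}-\partial_{\beta_j}=M(2\partial_{u_j}-\partial_{u_{3-j}}),\qquad f_j=\partial_{\beta_j}=M\partial_{v_j}.
$$

In the basis $(e_1,f_1)$, the matrix $H_1/(nM^2)$ has entries

$$
a_{11}=4\Lambda^{(1)}_{uu}+\Lambda^{(2)}_{uu},\qquad a_{12}=2\Lambda^{(1)}_{uv},\qquad a_{22}=\Lambda^{(1)}_{vv},
$$

where the superscript $(j)$ denotes evaluation at $(u_j,v_j)$. We have omitted terms that are $O(M^{-2})$ together with their first $(u,v)$-derivatives. By (A.3),

$$
a_{11}\asymp\ell,\qquad a_{12}=O(\ell q_1),\qquad a_{22}\sim q_1,
$$

so the determinant is asymptotic to $a_{11}q_1$.

For $D=2\partial_{u_2}-\partial_{u_1}$, equation (A.3) gives

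$$
Da_{11}=O(\ell),\qquad Da_{12}=O(\ell^2q_1),\qquad Da_{22}\sim-\ell(1-\pi_1)q_1 .
$$

Hence

$$
e_2\ln\det H_1=-M\ell\,\big(1-\pi_1+o(1)\big).
$$

Apart from the omitted terms, only $a_{11}$ depends on $v_2$, and $\partial_{v_2}a_{11}\sim\ell^2(1-\pi_2)^2q_2$. Hence $f_2\ln\det H_1$ is positive and of order $M\ell q_2$.

**The fixed point.** The prior contributes $-(\alpha_2-\beta_2)\sim-M\ell/4$ to $e_2L$ and $-\beta_2\sim\sqrt M$ to $f_2L$. Since $J_2=L-\frac12\ln\det H_1$, we obtain

$$
\begin{aligned}
\frac{e_2J_2}{M\ell}&=-n(2\pi_2-\pi_1)-\frac14+\frac{1-\pi_1}2+o(1)\\
&=-2n(\pi_2-\pi_*)+\big(n-\tfrac12\big)(\pi_1-\pi_*)+o(1),\\[4pt]
f_2J_2&=\sqrt M\,(1+o(1))-\gamma Mq_2,\qquad 1\le\gamma\le C\ell .
\end{aligned}
$$

For large $k$, the function $e_2J_2$ is positive on the lower $\pi_2$-face of the box and negative on the upper one. Likewise, $f_2J_2$ is positive at $q_2=M^{-3/4}$ and negative at $q_2=M^{-1/4}$. The symmetric statements hold for block 1.

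By the Poincaré–Miranda theorem, all four derivatives vanish at some point of the box. This point lies in $\mathcal F_n$ by Proposition 1. Its norm is at least $R_k$, so $\mathcal F_n$ is unbounded. $\square$

### A.4 Proof of Theorem 2

Statement 2 implies statement 3 by Proposition 2. We show that (V) implies statement 2, and then prove the final claim, which shows that statement 3 implies (V).

**Sufficiency.** Let $\phi=\ln(1+nb'')\ge0$. We claim that

$$
|\phi'(\eta)|\le(4+8C_\varepsilon)\big(1+|b'(\eta)|\big)+4\varepsilon\big(|\eta|+\sqrt n\big). \tag{A.4}
$$

Put $G=\phi'(\eta)$ and $\Delta=1+|b'(\eta)|$. By reflection, it suffices to treat $G\ge4\Delta$.

Move to the right from $\eta$ as long as $b'(\eta+s)\le b'(\eta)+\Delta$. Since $\phi+2b$ is convex by Lemma A.1, we have $\phi'\ge G/2$ on this stretch. Thus $nb''(\eta+s)\ge\phi(\eta+s)\ge Gs/2$. Integrating gives $n\Delta\ge Gs^2/4$, so $s\le\sqrt n$.

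By steepness there is therefore $\tau\le\sqrt n$ with $b'(\eta+\tau)=b'(\eta)+\Delta$. On $[\eta,\eta+\tau]$ we have $b'''\ge Gb''/2$. Integrating this and applying (V) at $\eta+\tau$ gives

$$
\frac{G\Delta}2\le b''(\eta+\tau)\le4C_\varepsilon\Delta^2+2\varepsilon\Delta\big(|\eta|+\sqrt n\big),
$$

which proves (A.4).

Next we bound the individual means. The number $u_l=b'(x_l\cdot\theta)-b'(x_l\cdot\theta_0)$ has the sign of $x_l\cdot(\theta-\theta_0)$. There are finitely many sign patterns, and for each we fix a vector $z$ such that $Xz$ has that pattern. Then

$$
z\cdot X^Tu=\sum_l|x_l\cdot z|\,|u_l|\ge c\sum_l|u_l|.
$$

Since $X^Tu=\nabla A(\theta)-\nabla A(\theta_0)$, it follows that

$$
\max_l|b'(x_l\cdot\theta)|\le C\big(1+|\nabla A(\theta)|\big). \tag{A.5}
$$

Finally, let $x_{lk}$ be the $k$-th block of $x_l$. We have $H_k\succeq c\,(1+nb''(x_l\cdot\theta))\,x_{lk}x_{lk}^T$, and so

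$$
|\nabla\ln\det H_k|=\Big|\sum_l nb'''(x_l\cdot\theta)\big(x_{lk}^TH_k^{-1}x_{lk}\big)x_l\Big|\le C\sum_l|\phi'(x_l\cdot\theta)|.
$$

By (A.4) and (A.5), this is at most $C\big((1+C_\varepsilon)/n+\varepsilon\big)N_n(\theta)$, with $C$ independent of $\varepsilon$ and $n$. Lemma A.2 gives statement 2.

**Necessity.** Suppose (V) fails for some $\varepsilon$. Then there are points $\eta_i$ with

$$
b''(\eta_i)>\Delta_i\big(i\Delta_i+\varepsilon|\eta_i|\big),\qquad\Delta_i=1+|b'(\eta_i)|.
$$

After passing to a subsequence and reflecting if necessary, $\eta_i\to\sup E$.

*Step 1: an outward drift.* Put $g=b'''/b''$ and fix $\eta_0\in E$. For large $i$, the difference $D_i=b'(\eta_i)-b'(\eta_0)$ lies in $(0,c_0\Delta_i]$, where $c_0=1+|b'(\eta_0)|$. By Lemma A.1, $g+2b'$ is nondecreasing. Hence, for large $i$,

$$
\tfrac12b''(\eta_i)\le\int_{\eta_0}^{\eta_i}g\,b''\le\big(g(\eta_i)+2D_i\big)D_i,
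$$

and so

$$
g(\eta_i)\ge\frac{i\Delta_i+\varepsilon|\eta_i|}{2c_0}-2c_0\Delta_i .
$$

Take the design $X_*$ and $0<\kappa\le\varepsilon/(12c_0)$. Direct differentiation gives, for $j=1,2$,

$$
\partial_jJ_j(t,t)=n\big(\bar T_j-b'(t)\big)-\kappa t+\frac{nb'''(t)}{5nb''(t)+\kappa}.
$$

At $t=\eta_i$ the last term is eventually at least $g(\eta_i)/6$. Therefore, for every $n$ and every sample,

$$
\partial_jJ_j(\eta_i,\eta_i)\to+\infty\qquad(i\to\infty). \tag{A.6}
$$

*Step 2: best responses.* Let $n\ge2$ and $s\in E$. By (A.1), the function $t\mapsto\partial_1J_1(t,s)$ is strictly decreasing on its domain. It runs from $+\infty$ to $-\infty$, by steepness at a finite endpoint and by the prior at an infinite one. Its zero $\rho_1(s)$ defines a continuous map $E\to E$.

Define $\rho_2$ in the same way and put $\psi=\rho_2\circ\rho_1$. By Proposition 1, $\psi(s)=s$ implies $(\rho_1(s),s)\in\mathcal F_n$.

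Choose $s_0\in E$ larger than the second coordinate of every point of $K\cup\{\theta_0\}$. Almost surely, $n^{-1}\nabla J_j$ converges locally uniformly to the gradient of $\bar L(\theta)=\theta\cdot\nabla A(\theta_0)-A(\theta)$. So $\psi(s_0)\to\bar\psi(s_0)$, where $\bar\psi$ is one sweep of coordinate ascent on $\bar L$.

Since $s_0\ne\theta_{0,2}$, this sweep strictly increases the concave profile $\max_t\bar L(t,s)$. The profile decreases to the right of $\theta_{0,2}$, so $\bar\psi(s_0)<s_0$. Thus almost surely $\psi(s_0)<s_0$ for all large $n$.

*Step 3: a second fixed point.* Fix such an $n$. By (A.6) there is $t=\eta_i>\max\{s_0,\rho_1(s_0)\}$ with $\rho_1(t)>t$ and $\rho_2(t)>t$. Since $\rho_1(s_0)<t<\rho_1(t)$, some $s_1\in(s_0,t)$ has $\rho_1(s_1)=t$. Then

$$
\psi(s_1)=\rho_2(t)>t>s_1 .
$$

So $\psi$ has a fixed point in $(s_0,s_1)$, and the corresponding element of $\mathcal F_n$ lies outside $K$. $\square$

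### A.5 Behaviour of the Iteration

**Proof of Proposition 3.** Here $b''(\eta)=c_r|\eta|^{-\alpha}$ with $\alpha=r/(r-1)\in(1,2)$. In particular, $L$ extends continuously to the corner $(0,0)$.

Write $\mu_2=-v$ and $t=-vx$, so that the admissible range is $x\in(1/2,2)$. Put $\sigma=nc_rv^{-\alpha}\Sigma_2$. The update of block 1 minimizes

$$
\frac\sigma2F(x)-L(-vx,-v),\qquad F(x)=(2x-1)^{-\alpha}+4(2-x)^{-\alpha}.
$$

The function $F$ is strictly convex and diverges at both endpoints. Since $F'(1)=2\alpha>0$, its minimizer lies in the interior of some interval $[x_1,x_2]\subset(1/2,1)$.

For $x\in[x_1,x_2]$ and $v\le1$, we have $H_1\le nc_rv^{-\alpha}/\sigma_0$ for a constant $\sigma_0>0$. Choose $\sigma_0$ so that the symmetric bound for $H_2$ also holds.

The oscillation of $L(-vx,-v)$ over $x$ tends to zero with $v$. Hence there is $\delta>0$ such that, if $v<\delta$ and $\sigma\ge\sigma_0$, every minimizer lies in $[x_1,x_2]$. The next half-step has the same form, with

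$$
v'=vx\le x_2v,\qquad\sigma'=\frac{nc_r(vx)^{-\alpha}}{H_1}\ge\sigma_0 .
$$

Decrease $\delta$ so that it serves both blocks and the initial $\sigma$ is at least $\sigma_0$. By induction, $v$ shrinks by a factor of at most $x_2$ at every half-step. The variances are $O(v^\alpha)$. $\square$

**Proof of Proposition 4.** With $M_k=2^{8^k}$, let

$$
b(\eta)=\sum_{k\ge1}B\big(M_k(\eta-M_k/10)\big).
$$

As in Appendix A.3, this is the cumulant function of a measure on the nonnegative integers. The terms with $M_k\ge20|\eta|$ contribute $O(1)$ to $b''$, and the others contribute $O(\eta^2)$.

*The limit problem.* Fix $n\ge2$ and the sample, and substitute $\theta=(M_k/10)(1,1)+\xi/M_k$. The updates are equivariant under this substitution.

As $k\to\infty$, the data term and the earlier terms of $b$ have $\xi$-derivatives $O(M_{k-1}/M_k)$, and the later terms vanish exponentially. So, up to constants, $-L$ converges locally uniformly with all derivatives to

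$$
U(\xi)=nB(2\xi_1-\xi_2)+nB(2\xi_2-\xi_1)+\frac{\xi_1+\xi_2}{10}.
$$

Let subscripts on $U$ denote partial derivatives. In the limit, the stationarity equations of either half-step are

$$
U_1(t,s)+\tfrac12e^\lambda U_{122}(t,s)=0,\qquad\lambda'=-\ln U_{11}(t,s). \tag{A.7}
$$

Here $(s,\lambda)$ are the mean and log-variance of the other block, and $(t,\lambda')$ are those of the updated block. At $t=s$ we have $\partial_1^i\partial_2^jU=n[2^i(-1)^j+(-1)^i2^j]B^{(i+j)}(t)$ for $i+j\ge2$.

Writing $\pi=\pi(t)$, the system (A.7) has a solution with $(t,\lambda')=(s,\lambda)$ when $n\pi+\frac1{10}=\frac15(1-2\pi)$. This gives $\pi=1/(10n+4)$.

*Stability.* Put

$$
w=n\pi(1-\pi),\qquad g_1=1-2\pi,\qquad g_2=1-6\pi(1-\pi),\qquad D=5w+\tfrac45g_2 .
$$

Then $3/4\le g_2<g_1^2\le1$. Linearizing (A.7) at this solution gives

$$
D\,dt=(4w+g_2)\,ds+\frac{g_1}5\,d\lambda,\qquad d\lambda'=-\frac{g_1}5(7\,dt-2\,ds).
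$$

Since $D>0$, the system defines a smooth local map. Its Jacobian has trace $(4w+g_2-\frac7{25}g_1^2)/D$ and determinant $-\frac2{25}g_1^2/D$. The characteristic polynomial $\chi$ therefore satisfies $\chi(0)<0$ and

$$
D\chi(1)=w+\tfrac15(g_1^2-g_2)>0,\qquad D\chi(-1)=9w+\tfrac95g_2-\tfrac9{25}g_1^2>0 .
$$

Both eigenvalues lie in $(-1,1)$. A full sweep applies this map twice, so its Jacobian also has spectral radius below one.

*Return to the model.* By the implicit function theorem, for all large $k$ the corresponding local sweep for $L$ has a nearby fixed point, again with spectral radius below one. This point solves $\partial_jJ_j=0$ for $j=1,2$, so it lies in $\mathcal F_n$.

By (A.2), each of its coordinates is the unique global maximizer of its energy. Moreover, $I_j\le L$ and $L\to-\infty$ at infinity. For nearby inputs, the global maximizers therefore stay in a compact set, and hence are close to the fixed point. They must then coincide with the local stationary points.

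The actual iteration thus agrees with the local sweep near the fixed point, which is consequently attracting. These fixed points tend to infinity with $k$. $\square$

## Appendix B. Auxiliary Material

**Exponential families** (Brown, 1986, Chapters 1–3). The set $\Theta$ is convex, and $A$ is smooth on it. Laplace transforms may be differentiated under the integral in the interior of their domain. The first three derivatives of $A$ are the mean, the covariance and the third central moments. If $\nu$ is not concentrated on a hyperplane, then $\mathcal I\succ0$ and $\nabla A$ is a diffeomorphism onto an open set.

**Poincaré–Miranda theorem** (see Kulpa, 1997). Let $f:\prod_{i=1}^m[a_i,b_i]\to\mathbb R^m$ be continuous. If each $f_i$ is nonnegative on the face $x_i=a_i$ and nonpositive on the face $x_i=b_i$, then $f$ has a zero.

## References

Braun, M., McAuliffe, J. (2010). Variational inference for large-scale models of discrete choice. *J. Amer. Statist. Assoc.* 105, 324–335.

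Brown, L. D. (1986). *Fundamentals of Statistical Exponential Families.* Institute of Mathematical Statistics.

Choi, M., Jeong, S. (2026). Asymptotically valid Laplace variational inference for Bayesian nonparametric clustering of marked point patterns. arXiv:2605.09562.

Daunizeau, J. (2017). The variational Laplace approach to approximate Bayesian inference. arXiv:1703.02089.

Friston, K., Mattout, J., Trujillo-Barreto, N., Ashburner, J., Penny, W. (2007). Variational free energy and the Laplace approximation. *NeuroImage* 34, 220–234.

Hougaard, P. (1983). Convex functions in exponential families. Preprint No. 8, Institute of Mathematical Statistics, University of Copenhagen.

Katsevich, A., Rigollet, P. (2023). On the approximation accuracy of Gaussian variational inference. arXiv:2301.02168.

Keck, J. (2025). Frequentist asymptotics of variational Laplace. arXiv:2507.17697. Master's thesis, Freie Universität Berlin, 2020.

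Kim, S., Lee, K., Park, Y. (2026). Laplace variational inference for Bayesian envelope models. arXiv:2603.00927.

Kokonendji, C. C., Seshadri, V. (1996). On the determinant of the second derivative of a Laplace transform. *Ann. Statist.* 24, 1813–1827.

Kulpa, W. (1997). The Poincaré–Miranda theorem. *Amer. Math. Monthly* 104, 545–550.

Stewart, G. W. (1989). On scaled projections and pseudoinverses. *Linear Algebra Appl.* 112, 189–193.

Unlu, A., Aitchison, L. (2020). Variational Laplace for Bayesian neural networks. arXiv:2011.10443.

Wang, C., Blei, D. M. (2013). Variational inference in nonconjugate models. *J. Mach. Learn. Res.* 14, 1005–1031.

Wang, Y., Blei, D. M. (2019). Frequentist consistency of variational Bayes. *J. Amer. Statist. Assoc.* 114, 1147–1161.

Xu, Z., Campbell, T. (2021). The computational asymptotics of Gaussian variational inference and the Laplace approximation. arXiv:2104.05886.
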